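# Convexity and global convergence properties of the S-nonnegative garrote and related penalized S-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized S-estimators, such as the S-nonnegative garrote, are defined by global minimization but computed by a local reweighting algorithm. We give conditions under which the unmodified algorithm computes the estimator itself. For symmetric log-concave data with $n\ge Cp$ and a small fixed fraction of arbitrary responses, the squared sample scale of the 50% biweight is, with high probability, strongly convex on the whole parameter space. If the penalty is not too large, the algorithm then converges linearly from every starting value to the unique global minimizer. For small penalties this convergence also holds in the linear model with a regular design and symmetric, strictly unimodal errors, without error moments. For $p\gg n$, a sparse regression vector and a well-conditioned sub-Gaussian design, it holds for the S-lasso started at zero and for the garrote built on it. Finally, for Gaussian covariates and small penalties, we determine the exact fraction $\gamma^*$ of randomly placed gross vertical outliers at which the starting value begins to matter. For the biweight, $1/5\le\gamma^*\le1/3$. A robust start handles any fraction of gross outliers below $1/2$. The other constants are dimension-free but not explicit.

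*Key words and Phrases:* convexity, iteratively reweighted least squares, log-concavity, nonnegative garrote, outliers, S-estimation, variable selection.

## 1 Introduction

Variable selection based on least squares can be ruined by a few outliers. A standard remedy is to minimize a robust scale of the residuals (Rousseeuw and Yohai, 1984) plus a penalty. Examples are the S-ridge (Maronna, 2011), PENSE and adaptive PENSE (Cohen Freue et al., 2019; Kepplinger, 2023), and the S-nonnegative garrote (Gijbels and Vrinssen, 2015), a robust version of the method of Breiman (1995).

For these methods, theory and practice refer to different objects. The study of the S-nonnegative garrote by Gijbels et al. (2017) shows this clearly. Its consistency and oracle theorems concern one step of a reweighting algorithm, with given weights. Its breakdown bound concerns the global minimizer. Its influence function involves the inverse of a Hessian matrix whose positivity is not established. A user obtains the limit of the algorithm, and is left to hope that this is the global minimizer. The steps are known to decrease the scale in the unpenalized case (Salibián-Barrera and Yohai, 2006). Since the loss is bounded, however, the criterion is treated as highly nonconvex, and implementations try many starting values (Kepplinger, 2023). See Loh (2021) on the lack of algorithmic guarantees when the scale is unknown.

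The closest results are for M-estimators with a *fixed* scale. Loh (2017) controls the stationary points near the true regression vector. Mei et al. (2018) prove that there is a unique stationary point in a given ball if $n\ge Cp\log p$, with constants depending on the radius, and they also treat sparse models. A fixed-scale criterion with a bounded loss is bounded, so it cannot be convex. Mukhoty et al. (2019) and Peng et al. (2022) prove global convergence for reweighting schemes of $L_1$ type, which do not minimize a high-breakdown criterion. We know of no published result showing that reweighting reaches the global minimizer of an S-criterion from an arbitrary start.

This paper proves such results, for the usual estimators and the usual algorithm. Section 2 gives the assumptions. They include symmetry, and until Section 6 the outliers form a small fixed fraction with small total leverage. Section 3 shows that the squared sample scale is globally strongly convex for log-concave data, with no linear model assumed. Section 4 proves convergence from every start under a bound on the penalty, and also covers heavy-tailed errors. Section 5 treats sparse models with $p\gg n$. Section 6 determines, for Gaussian covariates and many gross outliers, when a robust start is needed. The proofs are in Section 7.

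## 2 Penalized S-estimators and the reweighting algorithm

Throughout, the loss function satisfies the following assumption.

**Assumption 2.1.** *The function $\rho$ is even, $\rho(0)=0$, and $\psi=\rho'$ has a Lipschitz derivative. Further, $\psi>0$ on $(0,d)$, $\psi=0$ on $[d,\infty)$, and $W(u)=\psi(u)/u$ is nonincreasing for $u>0$. We put $W(0)=\psi'(0)$ and $a=\rho(d)$, and fix $b\in(0,a)$.*

The main example is the 50% biweight, with $\psi(u)=u(1-u^2/d^2)_+^2$ and $b=a/2$. For a distribution $G$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, typically an empirical distribution, the residual scale is
$$\sigma_G(\beta)=\inf\{s>0:\ E_G\,\rho((Y-X^{\mathrm T}\beta)/s)\le b\}.$$
A penalized S-estimator minimizes $L=\sigma_G+P$, where $P:\mathbb R^p\to[0,\infty]$ is convex, lower semicontinuous and not identically infinite. The S-lasso has $P(\beta)=\lambda|\beta|_1$. The S-nonnegative garrote has
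$$P(\beta)=\lambda\sum_{j:\ \widehat\beta^{\rm init}_j\ne0}c_j\qquad\text{if }\beta_j=c_j\widehat\beta_j^{\rm init}\text{ with }c_j\ge0\text{ for all }j,$$
and $P=\infty$ otherwise. PENSE and the S-ridge minimize $\sigma_G^2+P$ instead.

At a current value $\beta^0$, put $\sigma_0=\sigma_G(\beta^0)$, $u=(Y-X^{\mathrm T}\beta^0)/\sigma_0$ and $\mu=E_G[\psi(u)u]$. One step of the algorithm is
$$\beta^1\in\operatorname*{argmin}_\beta\Big\{\frac{Q(\beta)}{2\sigma_0}+P(\beta)\Big\},\qquad Q(\beta)=\frac1\mu E_G\big[W(u)(Y-X^{\mathrm T}\beta)^2\big].\tag{1}$$
For the garrote this is the quadratic program (5) of Gijbels et al. (2017). For the criterion $\sigma_G^2+P$ one minimizes $Q+P$. The iterates are denoted by $\beta^0,\beta^1,\dots$, and a starting value is any $\beta^0$ with $P(\beta^0)<\infty$.

Let $F$ be the distribution of the uncontaminated data. Assume that $\Sigma=E_FXX^{\mathrm T}$ is positive definite, and write $\|v\|^2=v^{\mathrm T}\Sigma v$.

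**Assumption 2.2.** *One of the following holds.*

*(A) $F$ has an even log-concave density on $\mathbb R^{p+1}$, $\psi$ is log-concave on $(0,d)$, and $b<\bar\rho:=d^{-1}\int_0^d\rho$. Here $\beta^*$ is the least squares coefficient of $F$, and $\tau^2$ is its residual variance.*

*(B) $Y=X^{\mathrm T}\beta^*+e$, where $e$ is independent of $X$ and has an even density that is strictly decreasing on $(0,\infty)$. Here $\tau$ is the median of $|e|$. For some $\kappa$, every $V=X^{\mathrm T}v$ with $\|v\|=1$ satisfies*
$$E_FV^4\le\kappa,\qquad F(|V|<1/\kappa)\le1-b/a-1/\kappa.\tag{2}$$

The biweight $\psi$ is log-concave on $(0,d)$ and has $\bar\rho=19a/35>a/2$, so (A) allows the 50% biweight. Case (B) allows Cauchy errors, an intercept and discrete covariates. For $b=a/2$, the second part of (2) quantifies the usual requirement that less than half of the design lies on a hyperplane. Under (A), (2) holds with $\kappa$ depending only on $b/a$.

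The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\rho$ and $b$, and under (B) on $\kappa$ and the law of $e/\tau$. They never depend on $n$, $p$ or $\beta^*$.

Call a pair $(\beta,v)$ *$k$-sparse* if the union of the two supports has at most $k$ elements. Let $\mathcal N_k(\epsilon)$ be the set of all $G$ such that, for all $k$-sparse pairs and all intervals $I,J$,
$$\big|(G-F)(Y-X^{\mathrm T}\beta\in I,\ X^{\mathrm T}v\in J)\big|\le\epsilon,\qquad E_G(X^{\mathrm T}v)^2\le(1+\epsilon)\|v\|^2.\tag{3}$$
For $k=p$ there is no sparsity restriction. Our theorems are deterministic statements about these neighbourhoods. They apply to samples as follows.

**Proposition 2.1.** *Let $\epsilon,\alpha\in(0,1)$. Suppose that either $E_F\exp\{(X^{\mathrm T}v)^2/\kappa_0\}\le2$ whenever $\|v\|=1$, or $k=p$ and (A) holds. Draw $n\ge C(\epsilon,\alpha,\kappa_0)\,k\log(ep/k)$ independent observations from $F$. With probability at least $1-\alpha$, every sample obtained by changing at most $\epsilon n/2$ responses has its empirical distribution in $\mathcal N_k(\epsilon)$.*

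The positions and values of the outliers may thus depend on the data. So may the penalty, as it does for the garrote.

## 3 Convexity

Put $\ell(\beta)=(\tau^2+\|\beta-\beta^*\|^2)^{1/2}$. Under (A) this is the standard deviation of $Y-X^{\mathrm T}\beta$.

**Theorem 3.1.** *Under (A) there is a constant $\epsilon>0$ such that, for every $G\in\mathcal N_k(\epsilon)$ and every $k$-sparse pair $(\beta,v)$,*
$$c\|v\|^2\le v^{\mathrm T}\nabla^2(\sigma_G^2)(\beta)\,v\le C\|v\|^2.\tag{4}$$
*In particular, for $k=p$ the function $\sigma_G^2$ is strongly convex on all of $\mathbb R^p$. At $F$ itself, for all $\beta$ and $v$,*
$$v^{\mathrm T}\nabla^2\sigma_F(\beta)\,v\ge c\,\tau^2\|v\|^2/\ell(\beta)^3.\tag{5}$$

With $n\ge Cp$ observations, the squared biweight scale therefore has the same curvature as the least squares criterion, up to constants. This holds however far away the vertical outliers lie. On such samples PENSE and adaptive PENSE (without intercept) are convex programs for all values of their tuning parameters. The order $n\asymp p$ is optimal, since for $n\le2p$ the 50% scale vanishes at every fit that interpolates half of the data.

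By formula (9) below, the matrix inverted in Theorem 6.1 of Gijbels et al. (2017) equals $\mu^3\sigma_F\nabla^2\sigma_F$. Under (A) it is thus positive definite for every $\lambda$.

The geometric input, Lemma 7.2, belongs to the circle of Busemann's theorem. Quantiles of $|\theta^{\mathrm T}Z|$ are known to be norms in $\theta$ for symmetric log-concave $Z$ (Meyer and Reisner, 1991; Bobkov, 2010), and Berck (2009) treats power losses. Our proof combines a theorem of Ball (1988) with the monotone parametrization customary in that literature. Convexity at $F$ would not be enough here. We need curvature that is uniform over all distributions, so that it survives sampling and contamination.

The moment bound in (3) cannot be dropped. Add to a clean sample with $n\ge Cp$ the $2p$ leverage points $M(e_j,\pm1)$, where $e_j$ is the $j$th unit vector. At each $\beta\in\{-1,1\}^p$, exactly $p$ of them have residual zero. On the boundary of a small cube around such a point, at most $p-1$ of them receive positive weight when $M$ is large, and the scale is strictly larger. Hence there are at least $2^p$ local minima.

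## 4 Convergence from an arbitrary starting value

The garrote penalizes $\sigma_G$ and not its square, and under (B) we have no convexity. Nevertheless the algorithm finds the estimator.

**Theorem 4.1.** *Let $K>0$ be arbitrary under (A), and a sufficiently small constant under (B). There are constants $\epsilon,c>0$ and $q<1$, which may also depend on $K$, with the following property. Let $G\in\mathcal N_k(\epsilon)$, and let $P$ be finite only at vectors supported in a given set of $k$ coordinates.*

1. *Suppose that*
$$\min_\beta\{\|\beta-\beta^*\|+P(\beta)\}\le K\tau.\tag{6}$$
*Then $L=\sigma_G+P$ has exactly one stationary point $\widehat\beta$, its global minimizer. For every starting value, with $t_j=\|\beta^j-\widehat\beta\|$,*
$$c\min(t_j^2/\tau,\ t_j)\le L(\beta^j)-L(\widehat\beta)\le q^j\{L(\beta^0)-L(\widehat\beta)\}.\tag{7}$$
2. *Under (A), the same holds for $L=\sigma_G^2+P$ without condition (6), with $ct_j^2$ on the left of (7).*

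Condition (6) holds for $P=0$, so the theorem covers the ordinary S-estimator. For the garrote it holds if the initial estimator has at most $k$ nonzero components and $\|\widehat\beta^{\rm init}-\beta^*\|+\lambda k\le K\tau$. For fixed $p$, this includes every consistent initial estimator combined with any $\lambda_n\to0$. Both stages of the procedure can then be computed to relative accuracy $\delta$ by $O(\log(1/\delta))$ convex quadratic programs, without subsampling or multiple starts.

## 5 More covariates than observations

For $p>n$ the scale vanishes on a union of many affine subspaces, and global convexity is lost. We show that neither the algorithm nor the global minimizer goes there. Let $\mathcal S\neq\emptyset$ be the support of $\beta^*$.

**Theorem 5.1.** *Assume (A) or (B), and $\kappa_1^{-1}|v|_2^2\le\|v\|^2\le\kappa_1|v|_2^2$ for all $3k$-sparse $v$. There are constants $\epsilon,c,B>0$ and $q<1$, which may also depend on $\kappa_1$, such that the following holds. If $G\in\mathcal N_{3k}(\epsilon)$ and*
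$$B/\sqrt k\le\lambda\le1/\big(B\sqrt{|\mathcal S|}\big),$$
*then $L(\beta)=\sigma_G(\beta)+\lambda|\beta|_1$ has a unique global minimizer $\widehat\beta$ over all of $\mathbb R^p$, and $\widehat\beta$ is $k$-sparse. From every $k$-sparse starting value, for instance zero, the iterates are $k$-sparse and satisfy (7).*

*Moreover, the first part of Theorem 4.1 applies to the garrote with initial estimator $\widehat\beta$ and regularization parameter at most $\tau/(B|\mathcal S|)$.*

For a sub-Gaussian design with $p\ge n$, Proposition 2.1 allows $k\asymp n/\log p$. The range of $\lambda$ then starts at the usual order $\sqrt{(\log p)/n}$, and it is nonempty when $n\ge C|\mathcal S|\log p$. No upper or lower bound on the nonzero coefficients is needed.

## 6 Impact of the starting value under heavy contamination

The fraction $\epsilon$ above is small and comes from a compactness argument. We now add a large fraction of gross outliers. In this section (B) holds, $X\sim N(0,\Sigma)$ under $F$, and $b=a/2$. Let
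$$G=(1-\gamma)G_0+\gamma H,\qquad G_0\in\mathcal N_p(\epsilon),\qquad E_H|X|_2^2<\infty.$$
Given $\Lambda$, call $H$ *gross* if
$$E_H\big[\{1+(X^{\mathrm T}v)^2\}\,I(|Y-X^{\mathrm T}\beta|\le\Lambda^2\tau)\big]\le\epsilon\quad\text{whenever }\|\beta-\beta^*\|\le\Lambda\tau,\ \|v\|=1.$$
This allows bad leverage points of any size. Call $H$ *vertical* if, whenever $\|v\|=1$, the law of $X^{\mathrm T}v$ under $H$ is within Kolmogorov distance $\epsilon$ of $N(0,1)$ and has second moment at most $1+\epsilon$.

For example, let $n\ge Cp$ and choose $\gamma n$ cases at random. Give them arbitrary responses at distance at least $\Lambda'\tau$ from the regression hyperplane. Then $H$ is vertical and gross with high probability, for a constant $\Lambda'$ not depending on $p$. Indeed, the indicator above forces $|X^{\mathrm T}(\beta-\beta^*)|\ge(\Lambda'-\Lambda^2)\tau$, which is rare by Chebyshev's inequality. The factor $(X^{\mathrm T}v)^2$ is handled by truncation, as in the proof of Lemma 7.1.

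Let $\gamma^*$ be the infimum of those $\gamma$ for which there are $s>0$ and a pair of random variables $(U,V)$, with $V\sim N(0,1)$, such that
$$(1-\gamma)E\rho(V/s)+\gamma E\rho(U)=b,\qquad\Delta:=(1-\gamma)E[\psi(V/s)V]-\gamma E[\psi(U)V]\le0.\tag{8}$$
The choice $U=V/s$ shows that $\gamma^*\le1/2$.

**Theorem 6.1.** *Fix $\gamma<1/2$ and $M>0$. There are constants $K,\epsilon,c,\Lambda>0$ and $q<1$, which may also depend on $\gamma$ and $M$, such that for every gross $H$ and every penalty satisfying (6):*

1. *$L=\sigma_G+P$ has a unique global minimizer, and (7) holds for every starting value with $L(\beta^0)\le M\tau$.*
2. *If $\gamma<\gamma^*$ and $H$ is vertical, then (7) holds for every starting value.*

*The threshold is sharp:*

3. *If $\gamma>\gamma^*$, then for all $\epsilon$ and $\Lambda$ there is a gross vertical $H$ such that, with $G_0=F$ and $P=0$, the algorithm has a fixed point that is not a global minimizer. This point can be placed arbitrarily far from $\beta^*$.*
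4. *For the 50% biweight, $1/5\le\gamma^*\le1/3$.*

For this type of contamination, a robust starting value is unnecessary below $\gamma^*$. Between $\gamma^*$ and the breakdown point $1/2$ an arbitrary start can fail, while any start with a bounded criterion value succeeds.

## 7 Proofs of the theorems

### 7.1 Preliminaries

*Proof of Proposition 2.1.* Fix a set of $k$ coordinates. The events in (3) are intersections of four half-spaces of $\mathbb R^{k+1}$, so they form a class of VC dimension at most $Ck$. The expected supremum of the empirical deviations is therefore at most $C\sqrt{k/n}$. The bounded differences inequality and a union bound over at most $(ep/k)^k$ sets make all deviations at most $\epsilon/2$. Changing responses adds at most $\epsilon/2$ and leaves the covariates unchanged. The moment bound follows from Vershynin (2012, Theorem 5.39) and the same union bound in the sub-Gaussian case, and from Adamczak et al. (2010, Theorem 4.1) in the log-concave case. □

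Fix $\beta$ and $v$, put $V=X^{\mathrm T}v$, and define $u$ and $\mu$ at $\beta$ as in Section 2. Primes on $\sigma_G$ denote derivatives of $t\mapsto\sigma_G(\beta+tv)$ at zero. Suppose that $\sigma_G(\beta)>0$, $\mu>0$ and $E_G|X|_2^2<\infty$. The implicit function theorem, applied to $E_G\rho(u)=b$, shows that $\sigma_G$ is twice continuously differentiable near $\beta$, with
$$\sigma_G'=-\frac{E_G[\psi(u)V]}{\mu},\qquad\sigma_G''=\frac{E_G[\psi'(u)(V+\sigma_G'u)^2]}{\sigma_G\,\mu}.\tag{9}$$
We write $\|v\|_W^2=E_G[W(u)V^2]/\mu$.

**Lemma 7.1.** *Assume (A) or (B), and let $\epsilon$ be small. For $G\in\mathcal N_k(\epsilon)$ and every $k$-sparse pair with $\|v\|=1$, writing $\ell=\ell(\beta)$:*

*(a) $c\ell\le\sigma_G\le C\ell$, $\ \mu\ge c$, $\ |\sigma_G'|\le C$, $\ |\sigma_G''|\le C/\ell$, and $c\le\|v\|_W\le C$;*

*(b) $|\sigma_G-\sigma_F|/\ell+|\sigma_G'-\sigma_F'|+\ell\,|\sigma_G''-\sigma_F''|\le C\sqrt\epsilon$.*

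*Proof.* Let $R=(Y-X^{\mathrm T}\beta)/\ell$. Its law under $F$ belongs to a weakly compact family. Under (A) this is the family of even log-concave laws with variance one. Under (B) it consists of the laws of
$$(e/\tau)\cos\theta-V_1\sin\theta,\qquad0\le\theta\le\pi/2,\tag{10}$$
where $V_1$ is independent of $e$, has $EV_1^2=1$ and satisfies (2).

In both families $\Pr(R\ne0)>b/a$, so $E\rho(R/s)=b$ has a solution $s_F$. There $\mu>0$, since $\mu=0$ would give $b=a\Pr(R\ne0)$. Hence $s_F$ is unique and depends continuously on the law. By compactness, $c\le s_F\le C$ and $\mu\ge c$ under $F$.

Let $\varphi$ be one of $a-\rho,\ \psi,\ u\psi,\ \psi',\ u\psi',\ u^2\psi'$. These functions are Lipschitz and vanish outside $[-d,d]$. We claim that
$$\big|(E_G-E_F)[\varphi(R/s)V^j]\big|\le C\sqrt\epsilon\qquad(s>0,\ j=0,1,2).\tag{11}$$
Let $V_T$ be $V$ clipped at $\pm T$, where $T=\epsilon^{-1/4}$. Write $\varphi(R/s)$ and $V_T^j$ as constants plus integrals of indicators of half-lines. Then (3) bounds the difference in (11), with $V_T$ in place of $V$, by $C\epsilon T^2=C\sqrt\epsilon$. The same holds for $\varphi=1$. Next, $E_F(V^2-V_T^2)\le\kappa/T^2$, and so
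$$E_G(V^2-V_T^2)\le1+\epsilon-E_FV_T^2+C\sqrt\epsilon\le C\sqrt\epsilon.$$
Since $|V-V_T|\le V^2-V_T^2$, (11) follows.

Each $\varphi(R/s)$ is Lipschitz in $\log s$, uniformly in $R$. The derivative of $E_F(a-\rho)(R/s)$ with respect to $\log s$ is $E_F[\psi(R/s)R/s]$, which is therefore at least $c$ in a fixed neighbourhood of $s_F$. By (11), $|\sigma_G/\ell-s_F|\le C\sqrt\epsilon$. Every expectation in (9) is thus within $C\sqrt\epsilon$ of its value under $F$. This proves all statements except the lower bound on $\|v\|_W$.

For that bound, choose $d_1<d$ with $b/\rho(d_1)\le b/a+1/(2\kappa)$. Markov's inequality, (2) and (3) give $G(|u|\le d_1,\ |V|\ge1/\kappa)\ge1/(2\kappa)-\epsilon$. On this event $W(u)V^2\ge W(d_1)/\kappa^2$, and $\mu$ is bounded above. □

### 7.2 Proof of Theorem 3.1

We first prove a two-dimensional inequality.

**Lemma 7.2.** *Let $\psi$ be log-concave on $(0,d)$. Let $(U,V)$ have an even log-concave density $f$, with $E[\psi(U)V]=0$. Then $I=E[\psi'(U)V^2]\ge0$. If $I=0$, the density of $U$ is constant on $(-d,d)$.*

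*Proof.* We use the following theorem of Ball (1988); see Brazitikos et al. (2014, Section 2.5). If $h$ is log-concave and integrable on $\mathbb R^3$ with $h(0)>0$, then $y\mapsto(\int_0^\infty w^2h(wy)\,dw)^{-1/3}$ is convex. Put
$$g(x,z)=\int_0^dw^2\psi(w)f(xw,zw)\,dw.$$
Apply the theorem to $h(u,v,w)=f(u,v)\psi(w+\delta)I(w>-\delta)$ at $y=(x,z,1)$, and let $\delta\downarrow0$. It follows that $\Phi=g^{-1/3}$ is convex. As $f$ is bounded, and bounded below near the origin, $\Phi$ is finite, positive and continuous.

Since $f$ is even and $\psi$ is odd,
$$E[\psi(U)V]=2\int_0^\infty zg(1,z)\,dz-2\int_0^\infty zg(-1,z)\,dz.$$
The two integrals thus have a common value $m$. For $x\ne0$,
$$N(x):=\int_0^\infty z^2g(x,z)\,dz=\iint_{v>0,\ u/x>0}\frac{\psi(u/x)}{|u|}\,v^2f(u,v)\,du\,dv.$$
Differentiation under the integral sign gives $2N'(-1)-2N'(1)=I$.

Define increasing $C^1$ bijections $z_\pm:(0,m)\to(0,\infty)$ by $\int_0^{z_\pm(t)}zg(\pm1,z)\,dz=t$. Then $z_\pm z_\pm'=\Phi(\pm1,z_\pm)^3$. For $0\le\theta\le1$ put
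$$z_\theta=(1-\theta)z_-+\theta z_+,\qquad A_\theta=(z_\theta z_\theta')^{1/3},\qquad B_\theta=\Phi(2\theta-1,z_\theta).$$
The function $(x,y)\mapsto(xy)^{1/3}$ is strictly concave on $(0,\infty)^2$. Hence $A_\theta$ is concave in $\theta$, while $B_\theta$ is convex. They agree at $\theta=0$ and $\theta=1$, so $A_\theta\ge B_\theta$. The substitution $z=z_\theta(t)$ gives
$$D(\theta):=N(2\theta-1)-(1-\theta)N(-1)-\theta N(1)=\int_0^mz_\theta\{(A_\theta/B_\theta)^3-1\}\,dt\ge0.$$
As $D(0)=D(1)=0$, we have $D'(0)\ge0\ge D'(1)$. Therefore $I=D'(0)-D'(1)\ge0$.

Suppose that $I=0$, so that $D'(0)=0$. By concavity, $A_\theta-B_\theta\ge2\theta(A_{1/2}-B_{1/2})$ for $\theta\le1/2$. Fatou's lemma gives
$$0=D'(0)\ge6\int_0^mz_-\,(A_{1/2}-B_{1/2})/B_0\,dt.$$
So equality holds in $A_{1/2}\ge(A_0+A_1)/2\ge B_{1/2}$ for all $t$. Strict concavity forces $z_+=z_-$, and then $g(0,z)=g(\pm1,z)$ for all $z>0$. By evenness this also holds for $z<0$. Integrating over $z$ gives $\int_0^dw\psi(w)\{f_U(0)-f_U(w)\}\,dw=0$, where $f_U$ is the density of $U$. Since $f_U$ is maximal at zero, it is constant on $(-d,d)$. □

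*Proof of Theorem 3.1.* Let $(R,V_0)$ have an even log-concave law with identity covariance. Let $s_0,s_0',s_0''$ be the value and the first two derivatives, at $t=0$, of the scale of $R-tV_0$. By (9), Lemma 7.2 applies to $U=R/s_0$ and $V_0+s_0'U$, and gives $s_0''\ge0$.

If $s_0''=0$, the density of $U$ equals a constant $f_0\le1/(2d)$ on $(-d,d)$. Then
$$a-b=E(a-\rho)(U)=2df_0(a-\bar\rho)\le a-\bar\rho,$$
contradicting $b<\bar\rho$. So $s_0''>0$. The laws considered form a weakly compact set with uniformly exponential tails, on which $s_0''$ is continuous. Hence $s_0''\ge c$.

Now let $\|v\|=1$, $R=(Y-X^{\mathrm T}\beta)/\ell(\beta)$ and $r=E_F[RV]$. Write $V=rR+\sqrt{1-r^2}\,V_0$ with $(R,V_0)$ as above; the second term is absent if $|r|=1$. Formula (9) gives
$$\sigma_F=\ell s_0,\qquad\sigma_F'=-rs_0+\sqrt{1-r^2}\,s_0',\qquad\sigma_F''=(1-r^2)s_0''/\ell.$$
Since $\ell^2(1-r^2)=\min_t\ell(\beta+tv)^2\ge\tau^2$, this proves (5).

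Finally, $\frac12(\sigma_F^2)''=(\sigma_F')^2+\sigma_F\sigma_F''$. The first term is at least $c$ when $1-r^2$ is below a small constant, and otherwise the second is. Both terms are bounded above. By Lemma 7.1, their sum changes by at most $C\sqrt\epsilon$ when $F$ is replaced by $G$. This proves (4). □

### 7.3 Proof of Theorem 4.1

For a point $\widehat\beta$ and $\|v\|=1$, put
$$h(t)=\sigma_G(\widehat\beta+tv)-\sigma_G(\widehat\beta)-t\,v^{\mathrm T}\nabla\sigma_G(\widehat\beta).$$
Let $h_F$ be the same function with $F$ in place of $G$.

**Lemma 7.3.** *Let $K'$ be arbitrary under (A) and small under (B), and let $\epsilon$ be small; constants may depend on $K'$. Let $G\in\mathcal N_k(\epsilon)$, let $(\widehat\beta,v)$ be $k$-sparse, and suppose that $\sigma_G(\widehat\beta)\le\sigma_F(\beta^*)+K'\tau$. Then $\|\widehat\beta-\beta^*\|\le C\tau$ and*
$$c\min(t/\tau,1)\le h'(t)\le C\min(t/\tau,1)\qquad(t\ge0).\tag{12}$$
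*Under (B), $\|\widehat\beta-\beta^*\|/\tau$ and $|v^{\mathrm T}\nabla\sigma_G(\widehat\beta)|$ tend to zero uniformly as $K',\epsilon\to0$.*

*Proof.* The upper bound in (12) follows from Lemma 7.1(a). By Lemma 7.1(b), the lower bound follows once we find a constant $t_0$ with
$$h_F''\ge c/\tau\ \text{ on }[0,t_0\tau],\qquad h_F'\ge c\ \text{ on }[t_0\tau,\infty).\tag{13}$$
Under (A), Lemma 7.1(a) gives $\ell(\widehat\beta)\le C\tau$, and (5) gives (13) with $t_0=1$.

Assume (B). At $\beta^*$ the variable $u$ is independent of $V$ and has an even density $f_u$, strictly decreasing on $(0,\infty)$. Hence $\nabla\sigma_F(\beta^*)=0$ and $E\psi'(u)=2\int_0^d\psi\,d(-f_u)>0$. By (9), $\sigma_F''\ge c/\tau$ at $\beta^*$. The functions $\varphi$ are Lipschitz and the fourth moments in (2) are bounded. So this bound persists, with a smaller $c$, for $\|\beta-\beta^*\|\le2t_0\tau$, where $t_0$ is a constant.

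Next, by (9) and (10) with $\tan\theta=t/\tau$,
$$v^{\mathrm T}\nabla\sigma_F(\beta^*+tv)=\mu^{-1}E\big[V\psi\big(\{V\sin\theta-(e/\tau)\cos\theta\}/s_F\big)\big].$$
The right side is positive for $0<\theta<\pi/2$. Indeed, if $\xi$ has an even density $f_\xi$ that is strictly decreasing on $(0,\infty)$, then for $x>0$
$$E\psi(x-\xi)=\int_0^d\psi(w)\{f_\xi(x-w)-f_\xi(x+w)\}\,dw>0.$$
For $\theta=\pi/2$ the right side equals $s_F>0$. By compactness of the set of pairs ($\theta$, law of $V$),
$$v^{\mathrm T}\nabla\sigma_F(\beta^*+tv)\ge c\qquad(t\ge t_0\tau).\tag{14}$$

Put $x=\|\widehat\beta-\beta^*\|/\tau$. The local bound, (14) and Lemma 7.1(b) give
$$c\min(x^2,x)\le\{\sigma_F(\widehat\beta)-\sigma_F(\beta^*)\}/\tau\le K'+C\sqrt\epsilon\,(1+x).$$
Thus $x^2\le C(K'+\sqrt\epsilon)$. For $x\le t_0$ the first part of (13) follows. Since $|\sigma_F''|\le C/\tau$ in all unit directions, translation by $\widehat\beta-\beta^*$ changes $v^{\mathrm T}\nabla\sigma_F$ by at most $Cx$. With (14) and $\nabla\sigma_F(\beta^*)=0$, this gives the second part of (13) and the last statement. □

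The next argument adapts a standard analysis of majorization algorithms (Mairal, 2013) to the weaker property (12).

**Lemma 7.4.** *Let $\widehat\beta$ be a stationary point of $L=\sigma_G+P$, and let $\beta^0=\widehat\beta+tv$ with $t\geq 0$, $\|v\|=1$ and $P(\beta^0)<\infty$. Suppose that (12) holds on $[0,t]$, that $\sigma_0\ge c\max(\tau,t)$, and that $\|v\|_W\le C$ at $\beta^0$. Then, for a constant $q<1$,*
$$L(\beta^0)-L(\widehat\beta)\ge c\min(t^2/\tau,t),\qquad L(\beta^1)-L(\widehat\beta)\le q\{L(\beta^0)-L(\widehat\beta)\}.$$

*Proof.* Since $W$ is nonincreasing, $\rho(y)\le\rho(u)+\frac12W(u)(y^2-u^2)$. Hence $E_G\rho((Y-X^{\mathrm T}\beta)/s)\le b$ whenever $s^2\ge Q(\beta)$. So for all $w\in\mathbb R^p$,
$$\sigma_G^2(\beta^0+w)\le Q(\beta^0+w)=\sigma_0^2+2\sigma_0\,w^{\mathrm T}\nabla\sigma_G(\beta^0)+\|w\|_W^2.\tag{15}$$
In particular $\sigma_G\le\sigma_0/2+Q/(2\sigma_0)$, with equality at $\beta^0$. Thus a step never increases $L$.

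By stationarity, $\pi:=P(\beta^0)-P(\widehat\beta)+t\,v^{\mathrm T}\nabla\sigma_G(\widehat\beta)\ge0$. Also $L(\beta^0)-L(\widehat\beta)=h(t)+\pi$, which gives the first claim. Compare $\beta^1$ with $\beta^0-\alpha tv$ in (1), for $0\le\alpha\le1$. Convexity of $P$ and (15) give
$$L(\beta^1)\le L(\beta^0)-\alpha\{th'(t)+\pi\}+C\alpha^2t^2/\sigma_0.$$
By (12), both $t^2/\sigma_0$ and $h(t)$ are at most $Cth'(t)$. For a small constant $\alpha$, the decrease is therefore at least $c\{h(t)+\pi\}$. □

*Proof of Theorem 4.1.* By Lemma 7.1(a), $L$ is lower semicontinuous and coercive, and (1) has a unique solution. Let $\widehat\beta$ be a global minimizer, and let $\beta^\circ$ attain the minimum in (6). By Lemma 7.1,
$$\sigma_G(\widehat\beta)\le L(\beta^\circ)\le\sigma_F(\beta^*)+C(K+\sqrt\epsilon)\tau.$$
So Lemma 7.3 applies. Moreover $\sigma_0\ge c\,\ell(\beta^0)\ge c\max(\tau,\|\beta^0-\widehat\beta\|)$. Lemma 7.4, applied at each step, proves (7). A stationary point is a fixed point of (1), by (15), and so it equals $\widehat\beta$.

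For the second part, uniqueness and the lower bound follow from (4). Put $w=\widehat\beta-\beta^0$ and compare $\beta^1$ with $\beta^0+\alpha w$. By (15) and (4),
$$L(\beta^1)\le L(\beta^0)-\alpha\{L(\beta^0)-L(\widehat\beta)\}-c\alpha\|w\|^2+C\alpha^2\|w\|^2.$$
Take $\alpha=\min(c/C,1)$. □

### 7.4 Proof of Theorem 5.1

We use the block decomposition and support counting familiar from the lasso (Bickel et al., 2009; Wang et al., 2014). The constants $C$ below do not depend on $B$.

For $D\in\mathbb R^p$, let $T$ consist of $\mathcal S$ and the positions of the $k$ largest $|D_j|$ outside $\mathcal S$. Since $|\mathcal S|\le k/B^4$, we have $|T|\le2k$. Split $T^c$ into blocks of size $k$, in decreasing order of $|D_j|$. The Euclidean norm of each block is at most $k^{-1/2}$ times the $L_1$-norm of the preceding one. Hence
$$\{E_G(X^{\mathrm T}D_{T^c})^2\}^{1/2}\le C|D|_1/\sqrt k.\tag{16}$$
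The triangle inequality gives
$$|\beta^*|_1-|\beta^*+D|_1\le2\sqrt{|\mathcal S|}\,|D_T|_2-|D|_1.\tag{17}$$

*1. The iterates are sparse.* Let $\beta^0$ be $k$-sparse. Put $D=\beta^1-\beta^*$ and $y=Q(\beta^1)^{1/2}$. By Lemma 7.1(a), $Q(\beta^*)^{1/2}\le\sigma_0+\|\beta^*-\beta^0\|_W\le C\sigma_0$, so that $\|D\|_W\le y+C\sigma_0$. The pair $(\beta^0,D_T)$ is $3k$-sparse, and Lemma 7.1(a) and (16) give
$$|D_T|_2\le C\|D_T\|_W\le C\big(y+\sigma_0+|D|_1/\sqrt k\big).$$
Compare $\beta^1$ with $\beta^*$ in (1) and use (17):
$$\frac{y^2}{2\sigma_0}\le C\sigma_0+C\lambda\sqrt{|\mathcal S|}\,(y+\sigma_0)-\lambda|D|_1\big(1-C\sqrt{|\mathcal S|/k}\big).$$
For large $B$ this gives $y\le C\sigma_0$.

Suppose that $\beta^1$ has at least $k$ nonzero components, and let $v$ be its sign vector on $k$ of them. The first-order conditions and the Cauchy–Schwarz inequality give
$$\lambda k=|v^{\mathrm T}\nabla Q(\beta^1)|/(2\sigma_0)\le y\|v\|_W/\sigma_0\le C\sqrt k.$$
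This is impossible for $B>C$.

*2. Every global minimizer is sparse.* For $s>0$ the set $\{\sigma_G\le s\}=\{\beta:E_G\rho((Y-X^{\mathrm T}\beta)/s)\le b\}$ is closed. So $L$ has a global minimizer $\widehat\beta$. Put $D=\widehat\beta-\beta^*$, $\beta^\circ=\beta^*+D_T$ and $\ell=\ell(\beta^\circ)$. By (17),
$$\sigma_G(\widehat\beta)+\lambda|D|_1\le\sigma_G(\beta^*)+C\ell/B\le C\ell.\tag{18}$$
By (16), the residuals at $\widehat\beta$ and at the sparse point $\beta^\circ$ differ in $L_2(G)$ by at most $C\ell/(\lambda\sqrt k)\le C\ell/B$.

The functions $\varphi$ are Lipschitz. Hence (11) for $\beta^\circ$, with $j=0$ and $s\ge c$, remains true with error $C(\sqrt\epsilon+1/B)$ when the residual under $G$ is taken at $\widehat\beta$. As in Lemma 7.1, it follows that $\sigma_G(\widehat\beta)\ge c\ell$ and that $\mu\ge c$ at $\widehat\beta$. So $\sigma_G$ is differentiable there, and (9) gives $|v^{\mathrm T}\nabla\sigma_G(\widehat\beta)|\le C|v|_2$ for $k$-sparse $v$. As in step 1, $k$ nonzero components would imply $\lambda k\le C\sqrt k$. Thus $\widehat\beta$ is $k$-sparse, and $\widehat\beta=\beta^\circ$.

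*3. Conclusion.* Now (18) gives $c\ell\le C\tau+C\ell/B$. Hence $\ell\le C\tau$ and
$$\sigma_G(\widehat\beta)\le\sigma_F(\beta^*)+C(\sqrt\epsilon+1/B)\tau.$$
Lemmas 7.3 and 7.4 apply on the segment from $\widehat\beta$ to any $k$-sparse point. With step 2 this proves uniqueness, and with step 1 it proves (7).

For the garrote, the restriction $\widehat\beta_{\mathcal S}$ has penalty at most $\tau/B$, and $\|\widehat\beta_{\mathcal S}-\beta^*\|\le C\|\widehat\beta-\beta^*\|$. By Lemma 7.3 this is at most $C\tau$ under (A), and as small a multiple of $\tau$ as required under (B). So (6) holds. □

### 7.5 Proof of Theorem 6.1

*1.* Put $b_1=(b-\gamma a)/(1-\gamma)$ and $b_2=b/(1-\gamma)$. Both lie in $(0,a)$, and a Gaussian design satisfies (2) for both. Since $0\le E_H\rho\le a$, the scale $\sigma_G$ lies between the scales of $G_0$ with constants $b_2$ and $b_1$. By Lemma 7.1,
$$c\,\ell(\beta)\le\sigma_G(\beta)\le C\ell(\beta)\qquad\text{for all }\beta.\tag{19}$$
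Also $E_{G_0}\rho(u)\le b_2$, so the last argument in the proof of that lemma gives $E_G[W(u)V^2]\ge c$.

Let $\mathcal E=\{\beta:\|\beta-\beta^*\|\le\Lambda\tau\}$. By (19) and (6), $\min L\le C\tau$. For large $\Lambda$, the set $\mathcal E$ therefore contains all global minimizers and the set $\{L\le M\tau\}$.

For $\beta\in\mathcal E$, $s\le C$ and large $\Lambda$, the quantity $\varphi(R/s)$ vanishes unless $|Y-X^{\mathrm T}\beta|\le\Lambda^2\tau$. As $H$ is gross, (11) then holds with $(1-\gamma)^{-1}E_G$ in place of $E_G$. The scale equation reads
$$(1-\gamma)^{-1}E_G(a-\rho)(u)=a-b_1,$$
and the factor $(1-\gamma)^{-1}$ cancels in (9). So Lemma 7.1 holds on $\mathcal E$, with $\sigma_F$ defined by the constant $b_1$.

Lemmas 7.3 and 7.4 use that lemma only on the segment between $\widehat\beta$ and the current iterate. The iterates stay in $\{L\le M\tau\}\subset\mathcal E$, and $\mathcal E$ is convex. The proof of Theorem 4.1 therefore applies.

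*2.* Suppose that $(s,U)$ satisfies the equation in (8) for $\gamma$, and let $\gamma'>\gamma$. Using an independent coin, let $U'=U$ with probability $\gamma/\gamma'$, and $U'=V/s$ otherwise. Then $(s,U')$ satisfies the equation for $\gamma'$, with
$$\Delta'=\Delta-2(\gamma'-\gamma)E[\psi(V/s)V].\tag{20}$$
Take $\gamma'=(\gamma+\gamma^*)/2$, so that $\Delta'>0$. The equation in (8) confines $s$ to a compact subset of $(0,\infty)$. Thus every solution of it for $\gamma$ has $\Delta\ge c$.

Now let $\beta=\widehat\beta+tv\notin\mathcal E$ with $\|v\|=1$, so that $t\ge(\Lambda-1)\tau$. Put $s=\sigma_G(\beta)/t$, which lies in $[c,C]$ by (19). Below, $o(1)$ is uniform as $\Lambda\to\infty$ and $\epsilon\to0$. Under $F$, $u+V/s\to0$ in probability. By (11) for $G_0$, we get $\mu\ge c$ and
$$(1-\gamma)E_F\rho(V/s)+\gamma E_H\rho(u)=b+o(1),$$
$$\mu\,v^{\mathrm T}\nabla\sigma_G(\beta)=(1-\gamma)E_F[\psi(V/s)V]-\gamma E_H[\psi(u)V]+o(1).$$

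As $H$ is vertical, its variable $V$ can be coupled with a standard normal variable with $L_1$ error $o(1)$. Take $U=u$ under $H$. A change of $s$ by $o(1)$ makes the first equation exact. Hence $v^{\mathrm T}\nabla\sigma_G(\beta)\ge c$ for large $\Lambda$ and small $\epsilon$.

This derivative and $\|v\|_W$ are at most $C$, because $E_GV^2\le1+\epsilon$. By Lemma 7.3, $|v^{\mathrm T}\nabla\sigma_G(\widehat\beta)|$ is small. So (12), which holds inside $\mathcal E$ by part 1, holds on the whole ray. Lemma 7.4 now applies to every starting value.

*3.* By the definition of $\gamma^*$ and (20), there is a solution of (8) with $\Delta<0$. Replacing $U$ by $|U|\operatorname{sign}(V)$, we may assume that $UV\ge0$. Fix $\|v\|=1$, realize $V$ as $X^{\mathrm T}v$, and take $U$ conditionally independent of $X$ given $V$. Let $H$ be the law of
$$\big(X,\ X^{\mathrm T}\beta^*+t(V+sU)\big).$$
It is vertical. It is gross for large $t$, since $|Y-X^{\mathrm T}\beta^*|\ge t|V|$.

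As $t\to\infty$, we have $\sigma_G(\beta^*+tv)/t\to s$ and $\mu\,v^{\mathrm T}\nabla\sigma_G(\beta^*+tv)\to\Delta<0$. Fix a large $t$. By (19), the function $x\mapsto\sigma_G(\beta^*+xv)$ attains its minimum over $[t,\infty)$ at an interior point. There the derivative in direction $v$ is zero. The derivatives in directions $w$ with $w^{\mathrm T}\Sigma v=0$ also vanish, because $X^{\mathrm T}w$ is centred and independent of the residual. This point is therefore a fixed point of (1). Its scale is at least $ct$, whereas $\sigma_G(\beta^*)\le C\tau$.

*4.* Put $y=d^2s^2$. For the biweight, $1-E\rho(V/s)/a=A(y)$ and $E[\psi(V/s)V]=d\sqrt{2/\pi}\,J(y)$, where
$$A(y)=\sqrt{2y/\pi}\int_0^1(1-x^2)^3e^{-yx^2/2}dx,\qquad J(y)=y\int_0^1x^2(1-x^2)^2e^{-yx^2/2}dx.$$
The function $A$ is increasing, and $A(y)\ge1-3/y$. Jensen's inequality and $e^{-z}\le1-z+z^2/2$ give
$$e^{-y/18}\le\frac{35A(y)}{16\sqrt{2y/\pi}}\le1-\frac y{18}+\frac{y^2}{264},\qquad e^{-y/6}\le\frac{105J(y)}{8y}\le1-\frac y6+\frac{5y^2}{264}.$$
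Further, $E[\psi(U)V]\le d\sqrt{2/\pi}\,m_0$ with $m_0=16/(25\sqrt5)=0.2862\ldots$. Equality holds for $U=d\operatorname{sign}(V)/\sqrt5$.

For $\gamma=1/5$, the equation in (8) requires $3/8\le A(y)\le5/8$. Since $A(1.18)<0.373$, this gives $1.18\le y\le8$. On this interval $J(y)>0.073>m_0/4$, so $\Delta>0$. By (20), no smaller $\gamma$ admits a solution of (8) either.

For $\gamma=1/3$ and the extremal $U$, the equation reads $A(y)=0.494$. Since $A(2.5)>0.5$, we have $y<2.5$. Then $J(y)<0.134<m_0/2$, so $\Delta<0$. □
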